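\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\Ell}{\operatorname{Ell}}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\begin{document}

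\begin{frontmatter}
\title{Counting the atoms of an ellipsoidal carrier:\\ Staircases, semidefinite relaxation and a single split}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}\small
A fuzzy vector carries a mean and a covariance if one of its random-set selections has these moments. For Mahalanobis-ellipsoidal cuts of rank $p\ge1$ with radial profile $\rho$, this is known to happen exactly when the slack $\varepsilon=\int_0^1\rho^2-p$ is nonnegative. We ask for the least number of atoms of such a selection.
This number lies between $\max(Q,p+1)$ and $Q+p$, where $Q$ is the least number of steps of a staircase of area at least $p$ below $\rho^2$. A semidefinite relaxation, optimized over partitions of the membership levels, determines it up to one atom for every profile and rank. The reason is a rounding theorem. Whenever prescribed weights and radii satisfy the relaxation, they are realized by real points with mean zero and identity covariance after at most one atom is split in two. Deciding whether the last atom is needed is NP-hard in every fixed rank.
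When $\rho^2$ has a fixed, strictly decreasing and continuously differentiable shape, the count equals $Q$ for fixed $p\ge2$ and small positive slack, and we find the limiting number of atoms per dimension for fixed positive slack. For the triangular profile and $\varepsilon\ge2/3$ this limit is $1+e^{2-3\varepsilon}$.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Computations with an uncertain vector are often carried out on finitely many weighted scenarios. If the uncertainty is described by a mean, a covariance and a fuzzy vector, the scenarios should reproduce the two moments, and their law should be compatible with the fuzzy vector. We ask how many scenarios this takes.

The question comes from the work of Schneider and Schneider \cite{SS}. They show that an affine-consistent fuzzy representation of a moment pair of rank $p$ has Mahalanobis ellipsoids as cuts, with radii given by a profile $\rho$. They also show that it \emph{carries} the moments, in the sense that some selection has them, if and only if $\int_0^1\rho^2\ge p$. Separately, they study realizations of the moments on $p+1$ points. For a crisp ellipsoid the two themes fit together, because the smallest carrier contains a realizing simplex. For other profiles they need not. A minimal carrier with a strictly decreasing profile has no finitely supported realizing selection at all. A larger carrier has one, and the least number of atoms is an invariant that the integral does not determine. We call it the \emph{atom number}.

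Counting atoms involves two tasks. The first is to divide the membership levels into cells, which gives each atom a weight and a bound on its radius. The second is to find directions for atoms with given weights and radii. If only second moments were prescribed, the Schur--Horn theorem would settle the second task. The mean changes its nature. Already on the line, centering points of given moduli is the partition problem, and the realizable squared radii do not form a convex set.

Our main result, Theorem~\ref{thm:split}, says that this nonconvexity costs at most one atom, whatever the rank and however many atoms there are. Weights and radii that pass a semidefinite test can be realized exactly once a single atom is divided into two atoms of the same radius. Theorem~\ref{thm:hard} shows that the division is sometimes necessary, and that it is NP-hard to tell when.

Since the rounding uses none of the slack $\varepsilon=\int_0^1\rho^2-p$, it gives sharp asymptotics. For the triangular profile the atom number is infinite at $\varepsilon=0$. For fixed $\varepsilon>0$ and $p\to\infty$ it is asymptotic to $4p/(3\varepsilon)$ if $\varepsilon\le2/3$, and to $(1+e^{2-3\varepsilon})p$ otherwise. A slack of order $\log p$ brings it down to $p+2$, and no slack brings it to $p+1$.

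\paragraph{Our contributions}
We prove three results on realizing prescribed weights and radii. Arbitrary data with mean squared radius $p$ need at most $p$ splits, and this is sharp. Data that satisfy the relaxation need at most one. Data with sufficiently small weights need none if $p\ge2$. From these we obtain the bounds, the determination up to one atom and the explicit counts described above.

\paragraph{Related work}
Carrying, its integral criterion and the profiles in our examples are from \cite{SS}. Finite representing measures go back to Richter \cite{Richter}. Applied to a law on $Q$ concentric spheres, his theorem gives $Q+O(p^2)$ atoms, which Theorem~\ref{thm:stair} replaces by $Q+p$.

Without the mean condition, weights $w_j$ and radii $r_j$ with $\sum_jw_jr_j^2=p$ are realizable exactly when $w_jr_j^2\le1$ for all $j$. This is the projector case of Horn's theorem \cite{Horn,Kadison}, and it underlies the theory of frames with prescribed norms \cite{AMRS,FMPS}. Centering such a frame by adding its negatives can double the number of atoms. With the mean condition, the configurations are the Euclidean $2$-designs of Neumaier and Seidel \cite{NS}. Those with $p+1$ points are described in \cite{BBS}, and Proposition~\ref{prop:sparse}(i) restates that case in terms of profiles. Mimura \cite{Mimura} settles equal weights and equal radii, a case also studied under the name of balanced unit-norm tight frames \cite{HMT}. In statistics, necessary bounds are known for Mahalanobis distances and hat matrices \cite{GH,Mohammadi}. We know of no earlier sufficiency theorem that treats general weights and radii in $\R^p$ at the cost of a bounded number of additional atoms.

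Several of our tools have antecedents. The relaxation is the usual convex hull of the projectors of given rank \cite{OW}. General rank reduction \cite{Barvinok,Pataki} leaves $O(\sqrt n)$ fractional eigenvalues under $n$ constraints, whereas the special structure here lets us leave one. Maximizing an unspecified Gram entry and examining the dual matrix is a device from the theory of graph realization \cite{Belk,LV}. The hardness proof adapts Saxe's reduction for cycles on a line \cite{Saxe}, and the asymptotic count uses the point-density method of quantization theory \cite{GL}.

\paragraph{Paper organization}
Section~\ref{sec:prelim} defines the atom number and puts it in matrix form. Section~\ref{sec:stair} compares it with staircases below the squared profile. Section~\ref{sec:split} proves the rounding theorem and the hardness of the last atom. Section~\ref{sec:explicit} derives explicit counts, and Section~\ref{sec:conclusion} discusses the scope of the results.

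\section{Preliminaries and basic concepts}\label{sec:prelim}

\subsection{Ellipsoidal carriers}

A \emph{radial profile} is a nonincreasing function $\rho:[0,1]\to[0,\infty)$ that is left-continuous on $(0,1]$ and continuous at $0$. Let $(\mu,\Sigma)$ be a moment pair whose covariance has rank $p\ge1$. The fuzzy vector $\xi=\Ell(\mu,\Sigma,\rho)$ has the cuts
\[
 C_\alpha=\{\mu+\Sigma^{1/2}z:\ z\in\Img\Sigma,\ \norm z\le\rho(\alpha)\}.
\]
Passing to the coordinate $z$ preserves numbers of atoms, so we take $\mu=0$ and $\Sigma=I_p$ throughout. A \emph{selection} of $\xi$ is then a random vector $X$ in $\R^p$ with $\norm X\le\rho(U)$ almost surely, for some $U$ uniform on $(0,1)$. It is \emph{realizing} if $\E X=0$ and $\E XX^\top=I_p$. By \cite[Theorem~4.1]{SS}, a realizing selection exists if and only if the \emph{slack}
\[
 \varepsilon:=\int_0^1\rho(\alpha)^2\dd\alpha-p
\]
is nonnegative. In that case $\xi$ is a \emph{carrier}. It is \emph{normalized} if $\varepsilon=0$.

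\begin{definition}[Atom number]
The \emph{atom number} $N(\xi)$ is the least cardinality of the support of a realizing selection of $\xi$. It is infinite if no such selection has finite support.
\end{definition}

\subsection{Radial lists}

A \emph{radial list} of rank $p$ is a family $(w_j,r_j)_{j=1}^n$ with $w_j>0$, $r_j\ge0$, $\sum_jw_j=1$ and $\sum_jw_jr_j^2=p$. It is \emph{realizable} if there are points $z_j\in\R^p$, not necessarily distinct, with
\begin{equation}\label{eq:real}
 \norm{z_j}=r_j,\qquad \sum_jw_jz_j=0,\qquad \sum_jw_jz_jz_j^\top=I_p.
\end{equation}
A \emph{split} replaces one entry $(w_j,r_j)$ by two entries of radius $r_j$ whose weights sum to $w_j$.

Given weights, we always write $u:=(\sqrt{w_1},\dots,\sqrt{w_n})^\top$. For a subspace $V\subseteq\R^n$ with orthogonal projector $\Pi_V$ and an integer $q\ge0$, put
\[
 \cP_q(V):=\{G=G^\top:\ 0\preceq G\preceq\Pi_V,\ \tr G=q\}.
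\]
All matrices are real and all projectors are orthogonal. Let $Z$ be the $n\times p$ matrix with rows $\sqrt{w_j}\,z_j^\top$. The moment equations in \eqref{eq:real} read $Z^\top u=0$ and $Z^\top Z=I_p$. Taking $G=ZZ^\top$, we see that a list is realizable if and only if some \emph{projector} $G\in\cP_p(u^\perp)$ satisfies
\begin{equation}\label{eq:diag}
 G_{jj}=w_jr_j^2,\qquad j=1,\dots,n.
\end{equation}
We call the list \emph{admissible} if \eqref{eq:diag} holds for some $G\in\cP_p(u^\perp)$, projector or not. Admissibility is a semidefinite feasibility problem.

\subsection{Partitions of the membership levels}

A \emph{partition} $0=\alpha_0<\dots<\alpha_n=1$ has the cells $(\alpha_{j-1},\alpha_j]$ and the weights $w_j=\alpha_j-\alpha_{j-1}$.

\begin{lemma}[Matrix form of the atom number]\label{lem:matrix}
$N(\xi)$ is the least $n$ for which there are a partition with $n$ cells and a projector $G\in\cP_p(u^\perp)$ such that
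\begin{equation}\label{eq:below}
 G_{jj}\le w_j\rho(\alpha_j)^2,\qquad j=1,\dots,n.
\end{equation}
\end{lemma}

\begin{proof}
Such a projector gives points with the required moments and $\norm{z_j}\le\rho(\alpha_j)$. Put $X=z_j$ when $U$ lies in the $j$th cell. This is a selection because $\rho$ is nonincreasing.

Conversely, order the atoms of a finitely supported realizing selection so that $\norm{z_1}\ge\dots\ge\norm{z_n}$, and let $\alpha_j$ be the partial sums of their weights. Then
\[
 \Prob\bigl(\rho(U)\ge\norm{z_j}\bigr)\ge\Prob\bigl(\norm X\ge\norm{z_j}\bigr)\ge\alpha_j.
\]
Hence $\rho(\alpha)\ge\norm{z_j}$ for all $\alpha<\alpha_j$, and by left-continuity also for $\alpha=\alpha_j$.
\end{proof}

\begin{definition}[Relaxed atom number and step number]
The \emph{relaxed atom number} $N_*(\xi)$ is the least $n$ for which \eqref{eq:below} holds for some partition with $n$ cells and some $G\in\cP_p(u^\perp)$. The \emph{step number} $Q(\xi)$ is the least $n$ for which some partition with $n$ cells satisfies
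\begin{equation}\label{eq:stair}
 \sum_{j=1}^nw_j\rho(\alpha_j)^2\ge p.
\end{equation}
Both are infinite if no such $n$ exists.
\end{definition}

Taking traces and using $\dim u^\perp=n-1$ gives
\begin{equation}\label{eq:chain}
 \max\{Q(\xi),p+1\}\le N_*(\xi)\le N(\xi).
\end{equation}
Two observations will be used repeatedly. First, the condition $r_j\le\rho(\alpha_j)$ survives a split, because the new cell endpoint lies to the left of $\alpha_j$. Second, suppose that $\rho$ is normalized. Then \eqref{eq:stair} forces $\rho$ to be constant on every cell, and \eqref{eq:below} can hold only with equality for every $j$. We refer to this as \emph{saturation}.

\section{Staircases and the atom number}\label{sec:stair}

The step number is defined by a one-dimensional approximation problem. The next result shows that the choice of directions adds at most one atom per dimension.

\begin{theorem}[At most $p$ splits]\label{thm:stair}
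Every radial list of rank $p$ becomes realizable after at most $p$ splits. Consequently,
\begin{equation}\label{eq:sandwich}
 \max\{Q(\xi),p+1\}\le N(\xi)\le Q(\xi)+p.
\end{equation}
The upper bound is attained for every $p\ge1$ and every finite value of $Q(\xi)$.
\end{theorem}

\begin{proof}
We construct the coordinates one at a time.

\step{Step 1: Reformulation.}
Let a bounded interval be divided into finitely many cells. Let $r\ge0$ be nondecreasing and constant on each cell, with $\int r^2=p$. We claim that there is an $\R^p$-valued function $z$ with
\[
 \norm z=r,\qquad \int z=0,\qquad \int zz^\top=I_p,
\]
which is constant on each cell after at most $p$ further division points are inserted. Sorting a list by increasing radius shows that this implies the first assertion. We use induction on $p$, the case $p=0$ being trivial.

\step{Step 2: The first coordinate.}
Put $z=0$ where $r=0$, and let $(a,b]$ be the remaining interval. For $0\le\tau\le\max r$, define $\beta=\beta(\tau)\in[a,b)$ by
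\[
 \int_a^\beta r=\int_\beta^b\min(r,\tau).
\]
The left side minus the right side is continuous in $(\beta,\tau)$ and strictly increasing in $\beta$. It is nonpositive at $a$ and positive at $b$. Hence $\beta(\tau)$ is unique and continuous in $\tau$. Put
\[
 x_\tau:=-r\ \text{ on }(a,\beta],\qquad x_\tau:=\min(r,\tau)\ \text{ on }(\beta,b].
\]
Then $\int x_\tau=0$, and $\int x_\tau^2$ varies continuously from $0$ to $p$. Choose $\tau$ with $\int x_\tau^2=1$, and insert the division point $\beta$.

\step{Step 3: The remaining coordinates.}
The function $r':=(r^2-x_\tau^2)^{1/2}$ vanishes on $(a,\beta]$ and equals $(r^2-\tau^2)_+^{1/2}$ on $(\beta,b]$. It is nondecreasing and constant on the new cells, and $\int r'^2=p-1$. Let $z'$ be given by the induction hypothesis for $r'$. Wherever $z'\ne0$ we have $x_\tau=\tau$, so $\int x_\tau z'=\tau\int z'=0$. Thus $z=(x_\tau,z')$ proves the claim.

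To obtain \eqref{eq:sandwich}, take a partition satisfying \eqref{eq:stair} with $Q(\xi)$ cells. Multiply the radii $\rho(\alpha_j)$ by a common factor at most one to get a radial list, and apply the first assertion and Lemma~\ref{lem:matrix}.

\step{Step 4: Sharpness.}
Take a normalized profile with values $r_1>\dots>r_k$ on cells of lengths $w_1,\dots,w_k$, where $r_2,\dots,r_k$ are so small that $\delta:=\sum_{j\ge2}w_jr_j^2<w_1$. By saturation, $Q(\xi)=k$, and a finite realizing selection gives total weight $w_j$ to the radius $r_j$. Divide its matrix $Z$ and its vector $u$ into the rows $Z',u'$ of radius $r_1$ and the other rows $Z'',u''$. Then $Z'^\top Z'\succeq(1-\delta)I_p$. If $Z'$ had at most $p$ rows, it would therefore be square, and
\[
 (1-\delta)w_1\le\norm{Z'^\top u'}^2=\norm{Z''^\top u''}^2\le\delta(1-w_1).
\]
This contradicts $\delta<w_1$. So at least $p+1$ atoms have radius $r_1$, and $N(\xi)\ge k+p$.
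\end{proof}

The sums in \eqref{eq:stair} are lower Riemann sums of $\rho^2$. Hence a carrier has a finite atom number exactly when its slack is positive or its profile takes finitely many values.

\section{A single split}\label{sec:split}

The gap in \eqref{eq:sandwich} grows with the rank. The following is the main result of this paper. It shows that the relaxation accounts for all of that gap except one atom.

\begin{theorem}[At most one split]\label{thm:split}
Every admissible radial list becomes realizable after at most one split. Moreover, any one entry may be designated in advance to remain unsplit. Consequently, for every radial profile and every rank $p\ge1$,
\begin{equation}\label{eq:one}
 N_*(\xi)\le N(\xi)\le N_*(\xi)+1.
\end{equation}
\end{theorem}

\subsection{Rounding the relaxation}

In this subsection $u$ may be any vector in $\R^n$. We say that $G\in\cP_q(u^\perp)$ \emph{can be rounded} if one of the following holds.
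\begin{enumerate}[label=(\alph*)]
\item Some projector in $\cP_q(u^\perp)$ has the same diagonal as $G$.
\item There are a projector $P\in\cP_{q-1}(u^\perp)$, a vector $y\in u^\perp$ with $Py=0$, an index $j\ge2$ and a number $s>0$ such that
\[
 \diag(P+yy^\top)=\diag G-se_j.
\]
\end{enumerate}
In case (b), comparing traces gives $\norm y^2=1-s$. The first coordinate is excluded from (b) because, in the induction below, it will stand for a combination of several original coordinates. For the same reason we allow $u_1=0$.

\begin{lemma}[Rounding]\label{lem:round}
Let $u\in\R^n$ satisfy $u_j\ne0$ for all $j\ge2$, and let $q\ge0$ be an integer. Then every $G\in\cP_q(u^\perp)$ can be rounded.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=1$ the matrix $G$ is $0$ or $1$, and (a) holds. Let $n\ge2$.

\step{Step 1: Moving to a face.}
The assertion depends only on $\diag G$. By compactness we may therefore assume that $G$ maximizes the entry $G_{12}$ among the matrices in $\cP_q(u^\perp)$ with this diagonal. Let $\mathcal C:=\{H:0\preceq H\preceq\Pi_{u^\perp}\}$. Since the diagonal determines the trace, $(\diag G,G_{12})$ is not an interior point of the convex set
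\[
 \{(\diag H,H_{12}):H\in\mathcal C\}\subset\R^{n+1}.
\]
A supporting hyperplane yields a \emph{nonzero} block-diagonal matrix
\[
 M=\diag(A,c_3,\dots,c_n),\qquad A=A^\top\in\R^{2\times2},
\]
such that $G$ maximizes $\tr(MH)$ over $H\in\mathcal C$.

Consider the compression $\Pi_{u^\perp}M|_{u^\perp}$. Let $P_+$ be the projector onto the sum of its eigenspaces with positive eigenvalues, and let
\[
 V:=\{x\in u^\perp:Mx\in\R u\}
\]
be its kernel. For a unit eigenvector $x$, maximality gives $x^\top Gx=1$ if the eigenvalue is positive and $x^\top Gx=0$ if it is negative. As $0\preceq G\preceq I$, this means $Gx=x$ and $Gx=0$, respectively. Hence
\begin{equation}\label{eq:face}
 G=P_++H,\qquad H\in\cP_{q'}(V),
\end{equation}
where $q'=q-\tr P_+$ is an integer. If $q'=0$ or $q'=\dim V$, then $G$ is a projector. So assume $0<q'<\dim V$. In particular $\dim V\ge2$.

\step{Step 2: The case $u\in\Img M$.}
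Here $\ker M\perp u$. Since $u_i\ne0$ for $i\ge3$, no $c_i$ vanishes. Thus $\ker M$ consists of vectors supported on $\{1,2\}$ and orthogonal to $u$, that is,
\[
 \ker M\subseteq\R k,\qquad k:=(u_2,-u_1,0,\dots,0)^\top.
\]
The space $\{x:Mx\in\R u\}$ has dimension $1+\dim\ker M\le2$ and contains $V$. It follows that $V$ equals this space, that $\dim V=2$, that $k\in V$ and that $q'=1$.

Because $k_1=u_2\ne0$, the plane $V$ has a basis $k,l$ with $l_1=0$. Then $k_il_i=0$ for every $i\ne2$. Write
\[
 H=a\,kk^\top+b\,(kl^\top+lk^\top)+c\,ll^\top,\qquad a,c\ge0,\quad b^2\le ac.
\]
Choose $\sigma\in\{-1,1\}$ with $\sigma k_2l_2\le0$, and put $y:=\sqrt a\,k+\sigma\sqrt c\,l\in V$. Then $y_i^2=H_{ii}$ for $i\ne2$, while
\[
 s:=H_{22}-y_2^2=2b\,k_2l_2+2\sqrt{ac}\,|k_2l_2|\ge0.
\]
If $s>0$, then (b) holds with $P=P_+$ and $j=2$. If $s=0$, then $\norm y=1$, and the projector $P_++yy^\top$ gives (a).

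\step{Step 3: The case $u\notin\Img M$.}
Here $V=\ker M\cap u^\perp$. The space
\[
 \ker M=\ker A\oplus\operatorname{span}\{e_i:i\ge3,\ c_i=0\}
\]
has dimension $n'<n$, because $M\ne0$. It has an orthonormal basis $f_1,\dots,f_{n'}$ with pairwise disjoint supports such that $f_2,\dots,f_{n'}$ are among $e_2,\dots,e_n$. Indeed, take $f_1=e_1$ if $A=0$, let $f_1$ span $\ker A$ if $A$ has rank one, and order the coordinate vectors arbitrarily if $A$ is invertible.

Let $F$ be the matrix with these columns and put $u':=F^\top u$. Then $u'_j\ne0$ for $j\ge2$, and $F$ maps $u'^\perp$ isometrically onto $V$. Thus $H=FH'F^\top$ with $H'\in\cP_{q'}(u'^\perp)$. By induction $H'$ can be rounded. Let $H''$ be the resulting projector in case (a), or the resulting matrix $P'+y'y'^\top$ in case (b).

Since the columns of $F$ have disjoint supports, the diagonal of $FBF^\top$ depends only on the diagonal of $B$. In case (a), therefore, $P_++FH''F^\top$ is a projector with the diagonal of $G$. In case (b), the diagonal of $H'$ is lowered by $s$ at an index $j'\ge2$, and $f_{j'}=e_j$ for some $j\ge2$. Then (b) holds for $G$ with $P=P_++FP'F^\top$ and $y=Fy'$.
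\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Label the designated entry as the first, and apply Lemma~\ref{lem:round} to a matrix $G\in\cP_p(u^\perp)$ satisfying \eqref{eq:diag}. In case (a) the list is realizable.

In case (b), let the first $p-1$ columns of $Z$ be an orthonormal basis of $\Img P$, and let its last column be $y$. Write its rows as $\sqrt{w_i}\,z_i^\top$. Then
\[
 \sum_iw_iz_i=0,\qquad \sum_iw_iz_iz_i^\top=I_p-s\,e_pe_p^\top.
\]
Moreover $\norm{z_i}=r_i$ for $i\ne j$, and $\norm{z_j}^2=r_j^2-s/w_j$. The equation $\norm{z_j+te_p}^2=r_j^2$ thus has roots $t_-<0<t_+$ with $t_-t_+=-s/w_j$. The law on $\{t_-,t_+\}$ with mean zero has variance $-t_-t_+$. Divide the weight $w_j$ between the points $z_j+t_\pm e_p$ according to this law. Both points have radius $r_j$, the mean is unchanged, and the second-moment matrix increases by $s\,e_pe_p^\top$. This realizes the split list.

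Finally, a matrix $G$ as in the definition of $N_*(\xi)$ gives an admissible list with $r_j^2:=G_{jj}/w_j\le\rho(\alpha_j)^2$. So \eqref{eq:one} follows from Lemma~\ref{lem:matrix} and \eqref{eq:chain}.
\end{proof}

\subsection{Crisp and stepwise profiles}

Every realizing selection of the normalized crisp ellipsoid lies on the sphere of radius $\sqrt p$. The inequality $G_{jj}\le1-w_j$ shows that its atoms have weight at most $1/(p+1)$. Up to one split there is no other restriction on the weights.

\begin{corollary}[Spherical designs with prescribed weights]\label{cor:sphere}
Let $w_1,\dots,w_n\in(0,1/(p+1)]$ sum to one. Then the list $(w_j,\sqrt p)_{j=1}^n$ becomes realizable after at most one split.
\end{corollary}

\begin{proof}
We check admissibility. By separation it suffices to find, for every $c\in\R^n$, a matrix $G\in\cP_p(u^\perp)$ with $\sum_jc_j(G_{jj}-pw_j)\ge0$. Relabel so that $c_1\ge\dots\ge c_n$, and note that $W:=\sum_{j>p}w_j\ge1/(p+1)$. Let $H$ be the projector onto $\operatorname{span}\{e_1,\dots,e_p,u\}$, and put $G:=H-uu^\top$. Then $H_{jj}=1$ for $j\le p$ and $H_{jj}=w_j/W$ for $j>p$. The numbers $G_{jj}-pw_j=H_{jj}-(p+1)w_j$ are therefore nonnegative for $j\le p$ and nonpositive for $j>p$. They sum to zero, which gives the required inequality.
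\end{proof}

The split cannot be omitted even for equal weights, since there is no equally weighted spherical $2$-design with $p+2$ points when $p$ is odd \cite{Mimura}.

For normalized profiles with finitely many values, the search over partitions in the definition of $N_*(\xi)$ can be removed.

\begin{proposition}[Normalized step profiles]\label{prop:steps}
Let $\rho$ be normalized, with values $r_1>\dots>r_k$ on cells of lengths $w_1,\dots,w_k$, and put $a_j:=w_jr_j^2$. Then $N_*(\xi)-k$ is the least sum of nonnegative integers $m_1,\dots,m_k$ for which some symmetric $k\times k$ matrix $H$ satisfies
\begin{equation}\label{eq:steps}
 0\preceq H\preceq I_k-uu^\top,\qquad a_j-m_j\le H_{jj}\le a_j\quad(j=1,\dots,k).
\end{equation}
\end{proposition}

\begin{proof}
Suppose that a partition and a matrix $G$ satisfy \eqref{eq:below}. By saturation, the partition divides the $j$th step into $m_j+1$ cells for some $m_j\ge0$, and the corresponding diagonal block of $G$ has trace $a_j$. Let $f_j$ be the unit vector supported on these cells and proportional to the square roots of their lengths. Let $\Pi_j$ be the projector onto the vectors supported on these cells and orthogonal to $f_j$. It has rank $m_j$. With $F=(f_1,\dots,f_k)$, the matrix $H:=F^\top GF$ satisfies \eqref{eq:steps}, because $a_j-H_{jj}=\tr(\Pi_jG)\in[0,m_j]$.

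Conversely, given \eqref{eq:steps}, divide the $j$th step into $m_j+1$ equal cells and put
\[
 G:=FHF^\top+\sum_{j:\,m_j>0}\frac{a_j-H_{jj}}{m_j}\,\Pi_j.
\]
Then $G\in\cP_p((Fu)^\perp)$, and its diagonal entries in the $j$th block equal $a_j/(m_j+1)$. This gives \eqref{eq:below}.
\end{proof}

\subsection{The last atom}

By Theorem~\ref{thm:stair}, only vectors $m$ with $\sum_jm_j\le p$ need to be tried in \eqref{eq:steps}. Thus $\binom{k+p}{p}$ semidefinite feasibility problems give the atom number of a normalized step profile up to one. The remaining decision is combinatorial.

\begin{theorem}[Hardness of the last atom]\label{thm:hard}
Fix $p\ge1$. Both values allowed by \eqref{eq:one} occur. Deciding whether $N(\xi)=N_*(\xi)$ is NP-hard for normalized step profiles with rational breakpoints and rational squared values, written in binary. This holds even when $N_*(\xi)$ is known to equal the number of steps.
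\end{theorem}

\begin{proof}
We reduce from the NP-complete partition problem \cite{GJ}. It asks whether positive integers $b_1,\dots,b_m$ admit signs with $\sum_j\pm b_j=0$. We may assume that no $b_j$ exceeds the sum of the others.

\step{Step 1: Rank one.}
Choose weights $w_j$ proportional to $b_j/j$, and put $r_j^2:=j^2/\sum_iw_ii^2$. This is a radial list of rank one with distinct radii, and $w_jr_j$ is proportional to $b_j$. It is realizable exactly when the required signs exist.

The list is always admissible. By the polygon inequality there are unit vectors $\zeta_j\in\R^2$ with $\sum_jb_j\zeta_j=0$. The Gram matrix of the vectors $\sqrt{w_j}\,r_j\zeta_j$ is positive semidefinite, has trace one and annihilates $u$. So it lies in $\cP_1(u^\perp)$, and it satisfies \eqref{eq:diag}.

\step{Step 2: Raising the rank.}
Given a list of rank $q$ with distinct radii, put $\omega:=1/(3+\max_jr_j^2)$ and
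\[
 \tilde w_0:=\omega,\quad \tilde r_0^2:=\frac{1-\omega}{\omega},\qquad
 \tilde w_j:=(1-\omega)w_j,\quad \tilde r_j^2:=\frac{r_j^2+\omega}{1-\omega}.
\]
This is a list of rank $q+1$ with distinct radii, of which $\tilde r_0$ is the largest. The vectors
\[
 \tilde u=(\sqrt\omega,\sqrt{1-\omega}\,u),\qquad v:=(\sqrt{1-\omega},-\sqrt\omega\,u)
\]
are orthonormal, and $\Pi_{\tilde u^\perp}e_0=\sqrt{1-\omega}\,v$. Suppose that $\tilde G\in\cP_{q+1}(\tilde u^\perp)$ has $\tilde G_{00}=1-\omega$. Then the positive semidefinite matrix $\Pi_{\tilde u^\perp}-\tilde G$ has a zero diagonal entry at $0$, so it annihilates $e_0$. This gives $\tilde Gv=v$, and hence
\[
 \tilde G=vv^\top+(0\oplus G),\qquad G\in\cP_q(u^\perp).
\]
Conversely, every such $G$ gives such a $\tilde G$. We have $\tilde G_{jj}=\omega w_j+G_{jj}$ for $j\ge1$, and $\tilde G$ is a projector exactly when $G$ is. The new list is therefore admissible, or realizable, exactly when the old one is.

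\step{Step 3: The profile.}
Apply Step~2 a total of $p-1$ times, and arrange the radii decreasingly on cells of the corresponding lengths. For fixed $p$, this produces in polynomial time a normalized profile with $k=m+p-1$ steps. By saturation and admissibility, $Q(\xi)=N_*(\xi)=k$. By saturation again, $N(\xi)=k$ exactly when the list is realizable, that is, when the signs exist. The inputs $(1,1)$ and $(1,1,1)$ give the two values in \eqref{eq:one}.
\end{proof}

\section{Explicit counts}\label{sec:explicit}

We now follow the atom number as the slack decreases, from logarithmic slack through constant slack to slack near zero.

\subsection{Logarithmic slack}

\begin{proposition}[Sparsest and almost sparsest selections]\label{prop:sparse}
Let $\xi$ be an ellipsoidal carrier of rank $p$ with slack $\varepsilon$.
\begin{enumerate}[label=(\roman*)]
\item $N(\xi)=p+1$ if and only if some partition with $p+1$ cells has $w_j(1+\rho(\alpha_j)^2)\ge1$ for all $j$. In particular, $N(\xi)\ge p+2$ if $\rho(1)=0$.
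\item If $\varepsilon>1+2\log\rho(0)$, then $N(\xi)\le p+2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $n=p+1$ the only element of $\cP_p(u^\perp)$ is $I-uu^\top$, so (i) follows from Lemma~\ref{lem:matrix}.

For (ii), start at $\alpha_0=0$. Let $\alpha_j$ be the infimum of the levels $\alpha\in(\alpha_{j-1},1]$ with $(\alpha-\alpha_{j-1})\rho(\alpha)^2\ge1$, for as long as such levels exist. Monotonicity and left-continuity give $w_j\rho(\alpha_j)^2=1$, so the process stops after finitely many cells, say $m$. On the $j$th cell,
\[
 \rho(\alpha)^2\le\min\{\rho(\alpha_{j-1})^2,\ (\alpha-\alpha_{j-1})^{-1}\}.
\]
The integral of $\rho^2$ over this cell is thus at most $1+2\log(\rho(\alpha_{j-1})/\rho(\alpha_j))$. We have $\rho(\alpha_m)\ge1$, also when $m=0$, and the same estimate bounds the integral over $(\alpha_m,1]$ by $1+2\log\rho(\alpha_m)$. Summing gives
\[
 p+\varepsilon\le m+1+2\log\rho(0),
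\]
so $m\ge p+1$. Keep the first $p+1$ cells and merge the remaining levels, if there are any, into one cell. The projector onto $u^\perp\cap\operatorname{span}\{e_1,\dots,e_{p+1}\}$ has rank $p$ and satisfies \eqref{eq:below}.
\end{proof}

\subsection{Constant slack and high rank}

For the rest of this section, fix a strictly decreasing, continuously differentiable function $f:[0,1]\to[0,\infty)$ with $\int_0^1f=1$, and put $g:=-f'$. For $\varepsilon>0$, let $\xi_{p,\varepsilon}$ be the ellipsoidal fuzzy vector of rank $p$ with
\[
 \rho^2=sf,\qquad s:=p+\varepsilon.
\]
Its slack is $\varepsilon$. Condition \eqref{eq:stair} becomes
\begin{equation}\label{eq:loss}
 \sum_j\int_{\alpha_{j-1}}^{\alpha_j}\bigl(f(\alpha)-f(\alpha_j)\bigr)\dd\alpha\le\frac\varepsilon s.
\end{equation}
By continuity and strict monotonicity, the contribution of a cell of length at least $h>0$ is bounded below by a positive number depending only on $f$ and $h$. Hence the mesh of the partitions satisfying \eqref{eq:stair} tends to zero, uniformly, as $\varepsilon/s\to0$.

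For $\gamma\ge0$ define
\[
 \nu_\gamma:=\max\{f,\gamma\sqrt g\},\qquad
 \Lambda(\gamma):=\int_0^1\frac{g}{2\nu_\gamma}.
\]
The function $\Lambda$ is nonincreasing, is continuous on $(0,\infty)$ and tends to zero at infinity. As $\gamma\downarrow0$ it tends to $\Lambda(0)=\frac12\log(f(0)/f(1))\in(0,\infty]$.

\begin{theorem}[Atoms per dimension]\label{thm:limit}
Let $f$ be as above and fix $\varepsilon>0$. If $\varepsilon<\Lambda(0)$, choose $\gamma>0$ with $\Lambda(\gamma)=\varepsilon$. Otherwise put $\gamma=0$. Then
\[
 \lim_{p\to\infty}\frac{N(\xi_{p,\varepsilon})}{p}
 =\int_0^1\max\bigl\{f(\alpha),\gamma\sqrt{-f'(\alpha)}\bigr\}\dd\alpha.
\]
\end{theorem}

Here $p\nu_\gamma$ is the density of the cells in an asymptotically optimal partition. The term $\gamma\sqrt g$ comes from approximating $f$ by a staircase, and the term $f$ from the bound $G_{jj}\le1$. The proof needs a sufficient condition for admissibility that allows $w_jr_j^2$ to approach one.

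\begin{lemma}[A test for admissibility]\label{lem:test}
Let $(w_j,r_j)_j$ be a radial list, let $a_j:=w_jr_j^2$ and let $0<\delta<1$. The list is admissible if, for all $j$,
\[
 a_j\le1-\delta\qquad\text{and}\qquad w_ja_j\le\delta(1-\delta)\sum_iw_ia_i.
\]
\end{lemma}

\begin{proof}
For $d$ in the box $\prod_j[a_j,a_j/(1-\delta)]$, put $m(d):=\sum_iw_id_i>0$. The second hypothesis gives $w_jd_j/m(d)\le\delta$. So the continuous map with components $a_j/(1-w_jd_j/m(d))$ sends the box into itself. By Brouwer's theorem it has a fixed point $d$. Let $D$ be the diagonal matrix with entries $d_j$, and put
\[
 G:=D-\frac{Duu^\top D}{u^\top Du}.
\]
Then $0\preceq G\preceq D\preceq I$ and $Gu=0$, so $G\preceq\Pi_{u^\perp}$. Finally, $G_{jj}=d_j(1-w_jd_j/m(d))=a_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We prove the two inequalities separately. For a partition, write $J_j$ for the closure of its $j$th cell and $f_j:=f(\alpha_j)$.

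\step{Step 1: Lower bound.}
If $\gamma=0$, the claimed limit is one, and \eqref{eq:chain} suffices. Let $\gamma>0$, and take a partition with $N=N(\xi_{p,\varepsilon})$ cells as in Lemma~\ref{lem:matrix}. Since $G_{jj}\le1$, we have $\sum_j\min(1,sw_jf_j)\ge p$. Equivalently, the numbers
\[
 \ell_j:=s\int_{J_j}(f-f_j)+(sw_jf_j-1)_+
\]
sum to at most $\varepsilon$. Put $t_j:=1/(sw_j)$ and $g_j:=\min_{J_j}g$. Then
\[
 \frac{\ell_j}{w_j}\ge\frac{g_j}{2t_j}+s(f_j-t_j)_+.
\]
For $x,y\ge0$, let $\varphi(x,y)$ be the infimum of $t+\gamma^2y/t$ over positive $t\ge x$. It equals $2\gamma\sqrt y$ if $x\le\gamma\sqrt y$ and $x+\gamma^2y/x$ otherwise, so $\varphi$ is continuous. Once $2\gamma^2s\ge1$, the choice $t=\max(t_j,f_j)$ shows that
\[
 \frac1s+2\gamma^2\ell_j
 \ge w_j\Bigl(t_j+(f_j-t_j)_++\frac{\gamma^2g_j}{t_j}\Bigr)
 \ge w_j\varphi(f_j,g_j).
\]
Summing gives $N/s+2\gamma^2\varepsilon\ge\sum_jw_j\varphi(f_j,g_j)$. The mesh tends to zero as $p\to\infty$, so the right side converges to
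\[
 \int_0^1\varphi(f,g)=\int_0^1\nu_\gamma+2\gamma^2\Lambda(\gamma).
\]
Since $\Lambda(\gamma)=\varepsilon$ and $s/p\to1$, we obtain $\liminf N/p\ge\int_0^1\nu_\gamma$.

\step{Step 2: A partition with enough area.}
Fix $\eta>0$ and put $\nu:=\nu_\gamma+\eta$. Then $\int_0^1g/(2\nu)<\Lambda(\gamma)\le\varepsilon$, and $f\le(1-\delta)\nu$ for some $\delta\in(0,1)$. Divide $[0,1]$ into $n:=\lceil s\int_0^1\nu\rceil$ cells on which $\nu$ has equal integrals. These integrals are at most $1/s$. Hence $sw_j\le1/\min_{J_j}\nu$, and the ratio of any two weights is at most $C:=\max\nu/\eta$. It follows that
\[
 s\sum_j\int_{J_j}(f-f_j)\le\sum_jw_j\frac{\max_{J_j}g}{2\min_{J_j}\nu}
 \longrightarrow\int_0^1\frac g{2\nu}<\varepsilon.
\]
Thus \eqref{eq:loss} holds for large $p$. There is then a factor $\kappa\le1$ for which the radii $r_j:=\kappa\rho(\alpha_j)$ form a radial list of rank $p$.

\step{Step 3: Realization.}
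For this list,
\[
 a_j\le s\int_{J_j}f\le1-\delta,\qquad
 \frac{w_ja_j}{\sum_iw_ia_i}\le\frac Cp.
\]
By Lemma~\ref{lem:test} it is admissible for large $p$. Theorem~\ref{thm:split} gives $N(\xi_{p,\varepsilon})\le n+1$, so $\limsup N/p\le\int_0^1\nu_\gamma+\eta$. Let $\eta\downarrow0$.
\end{proof}

\begin{remark}
Horn's theorem also produces centered realizations, if one constructs a projector of rank $p+1$ and passes to a $p$-dimensional subspace of its range orthogonal to $u$. That method requires a staircase of area $p+1$ and so spends one unit of slack. The limit in Theorem~\ref{thm:limit} is in general sensitive to this loss.
\end{remark}

\subsection{Small slack and fixed rank}

When the cells are very small and $p\ge2$, there is enough freedom in the directions to avoid splitting altogether.

\begin{theorem}[No split]\label{thm:nosplit}
For every $p\ge2$ there is $\delta_p>0$ such that every radial list of rank $p$ with $(\max_jw_j)(\max_jr_j^2)\le\delta_p$ is realizable. Consequently, for fixed $p\ge2$ and $f$ as above,
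\[
 N(\xi_{p,\varepsilon})=Q(\xi_{p,\varepsilon})\qquad\text{for all sufficiently small }\varepsilon>0.
\]
\end{theorem}

\begin{proof}
We place the atoms on a fixed number of rays and then adjust the rays.

\step{Step 1: A stable set of directions.}
Consider the functions $\theta\mapsto b^\top\theta+\theta^\top A\theta$ on the unit sphere, with $A$ symmetric and of trace zero. The sphere is connected. So a function of this form that is critical everywhere is constant, which forces $b=0$ and $A=0$. The functions form a finite-dimensional space, and hence there is a finite set of points at all of which only the zero function is critical. Complete each of these points to an inscribed regular simplex, and list all the vertices as $\theta_1^0,\dots,\theta_m^0$.

For $x,y\in\R^m$ and unit vectors $\theta_1,\dots,\theta_m$, put
\[
 \Psi_{x,y}(\theta):=\Bigl(\sum_ix_i\theta_i,\ \sum_iy_i\bigl(\theta_i\theta_i^\top-p^{-1}I_p\bigr)\Bigr),
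\]
with values in the product of $\R^p$ and the symmetric matrices of trace zero. When all $x_i$ and $y_i$ equal $1/m$, this map vanishes at $\theta^0$. Its differential there is onto, because a pair $(b,A)$ orthogonal to its image defines a function critical at every $\theta_i^0$. By the implicit function theorem there is $\eta>0$, depending only on $p$, such that $\Psi_{x,y}$ has a zero whenever all $x_i$ and $y_i$ are within $\eta$ of $1/m$. Put $\delta_p:=\eta^2/3$.

\step{Step 2: Grouping the atoms.}
Let $R:=\max_jr_j$. Since $\sum_iw_ir_i\ge p/R$, all entries of the two probability vectors
\[
 \Bigl(\frac{w_jr_j}{\sum_iw_ir_i}\Bigr)_j\qquad\text{and}\qquad\Bigl(\frac{w_jr_j^2}{p}\Bigr)_j
\]
are at most $\delta_p$. Assign the indices $j$ independently and uniformly to groups $i(j)\in\{1,\dots,m\}$. Let $x_i$ and $y_i$ be the totals of the two vectors over group $i$. Each total has mean $1/m$ and variance at most $\delta_p/m$. By Chebyshev's inequality, the probability that some total deviates by $\eta$ or more is at most $2\delta_p/\eta^2<1$. Choose an assignment without such a deviation, and a zero $\theta$ of $\Psi_{x,y}$. The points $z_j:=r_j\theta_{i(j)}$ satisfy \eqref{eq:real}.

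\step{Step 3: The atom number.}
Take a partition satisfying \eqref{eq:stair} with $Q(\xi_{p,\varepsilon})$ cells, and scale its radii down to a radial list. As $\varepsilon\downarrow0$, the mesh tends to zero and the radii remain bounded. The list is therefore eventually realizable, which gives $N\le Q$. The reverse inequality is \eqref{eq:chain}.
\end{proof}

\begin{example}[The parabolic and triangular profiles]\label{ex:profiles}
The two profiles compared in \cite[Example~4.2]{SS} have the shapes $f_{\mathrm{par}}=2x$ and $f_{\mathrm{tri}}=3x^2$, where $x:=1-\alpha$. Both vanish at $\alpha=1$. By Proposition~\ref{prop:sparse}, their atom number is never $p+1$, and it equals $p+2$ once $\varepsilon>1+\log(3(p+\varepsilon))$.

\step{The parabolic profile.}
Here $g=2$, so $\nu_\gamma=2\max(x,y)$ with $y=\gamma/\sqrt2$. For $y\le1$ we get $\int\nu_\gamma=1+y^2$ and $\Lambda=\frac12-\frac12\log y$. For $y\ge1$ we get $\int\nu_\gamma=2y$ and $\Lambda=1/(2y)$. Theorem~\ref{thm:limit} gives
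\[
 \lim_{p\to\infty}\frac{N(\xi_{p,\varepsilon})}p=
 \begin{cases}1/\varepsilon,&0<\varepsilon\le1/2,\\ 1+e^{2-4\varepsilon},&\varepsilon\ge1/2.\end{cases}
\]
The left side of \eqref{eq:loss} equals $\sum_jw_j^2$, whose minimum over partitions with $n$ cells is $1/n$. Thus $Q(\xi_{p,\varepsilon})=\lceil1+p/\varepsilon\rceil$. By Theorem~\ref{thm:nosplit}, this is the exact atom number for fixed $p\ge2$ and sufficiently small $\varepsilon>0$.

\step{The triangular profile.}
Here $g=6x$, so $\nu_\gamma=3\max(x^2,y^{3/2}\sqrt x)$ with $3y^{3/2}=\gamma\sqrt6$. For $y\le1$ we get $\int\nu_\gamma=1+y^3$ and $\Lambda=\frac23-\log y$. For $y\ge1$ we get $\int\nu_\gamma=2y^{3/2}$ and $\Lambda=\frac23y^{-3/2}$. Hence
\[
 \lim_{p\to\infty}\frac{N(\xi_{p,\varepsilon})}p=
 \begin{cases}4/(3\varepsilon),&0<\varepsilon\le2/3,\\ 1+e^{2-3\varepsilon},&\varepsilon\ge2/3.\end{cases}
\]

At zero slack the two profiles give incomparable minimal carriers. The atom number does distinguish them. At every fixed positive slack, the parabolic profile needs fewer atoms than the triangular one in all sufficiently high ranks.
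\end{example}

\section{Conclusion}\label{sec:conclusion}

The integral of the squared profile decides whether an ellipsoidal fuzzy vector carries its moments, and the shape of the profile decides how many atoms this takes. Staircases below the squared profile give that number up to $p$, and the semidefinite relaxation gives it up to one. Neither error can be reduced in general. For smooth strictly decreasing shapes, the count has an explicit high-rank limit at constant slack, and it equals the step number at small slack in every fixed rank $p\ge2$.

\paragraph{Scope and further research}
The results concern cuts that are Mahalanobis ellipsoids of the prescribed covariance, and selections with arbitrary weights. A split generally destroys equality of weights, so Theorem~\ref{thm:split} does not settle the equally weighted problem. Proposition~\ref{prop:steps} reduces the relaxed count to finitely many convex problems only for normalized step profiles. For general profiles the search over partitions remains, and we claim no efficient algorithm for it. The hardness in Theorem~\ref{thm:hard} relies on binary encoding, and the constant in Theorem~\ref{thm:nosplit} is not explicit.

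Two questions seem natural. One is whether a condition like that of Lemma~\ref{lem:test}, with constants independent of the rank, guarantees realizability without a split for all $p\ge2$. The other is how the atom number behaves for cuts of a different shape, where a point can no longer be rotated freely within its cut.

\end{document}
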